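\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]

\newcommand{\Var}{\mathit{Var}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\nm}[1]{\langle #1\rangle}
\newcommand{\rl}[1]{\xrightarrow{#1}}

\title{A short decidability proof for generalized acceptance\\
in Process Rewrite Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Process Rewrite Systems (PRSs) combine the concurrency of Petri nets with the
recursion of pushdown processes. Given a PRS, a term and finitely many sets of
rules, one can prescribe which of the sets are to be used, and which are to be
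used infinitely often. Bozzelli proved that the existence of an infinite
derivation meeting such a prescription is decidable. We give a short proof of
this theorem for arbitrary PRSs. The answer is read off a finite set of
summaries, obtained by saturation from the derivations in which a variable
reproduces itself. The only external theorems used are Dickson's lemma and the
decidability of Petri net reachability. We also recover decidability of model
checking, restricted to infinite runs, for Boolean combinations of action-based
formulae $F\psi$ and $GF\psi$ with $\psi$ propositional.
\end{abstract}

\section{Introduction}

A program that calls procedures recursively and creates threads has, in
general, infinitely many states. Process Rewrite Systems (PRSs), due to
R.~Mayr \cite{prs}, model both features and contain Petri nets and pushdown
processes as special cases. Reachability is decidable for PRSs \cite{prs}.
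Model checking of action-based linear temporal logic (ALTL) is decidable for
Petri nets \cite{esparza} and for pushdown processes \cite{bem}, but not for
PRSs \cite{bh}.

Invariants and fairness conditions on actions do not need the full logic: they
depend only on which actions occur and which occur infinitely often. Bozzelli
\cite{boz} formalized such conditions as \emph{Multi B\"uchi Rewrite Systems}
(MBRSs). She proved that one can decide whether some infinite derivation uses
exactly the accepting components in a set $K$, and uses infinitely often
exactly those in a set $K^\omega$.

\medskip\noindent\emph{Our contribution}:
We give a simpler proof of this theorem, with no restriction on the PRS. As in
earlier work, a procedure call is replaced by a Petri net rule that summarizes
it. Repeating this replacement accounts for all finite derivations, but it can
miss derivations with an infinite chain of nested calls. We show that every
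such chain contains a call whose summary is also obtained by iterating one
finite \emph{loop}, that is, a derivation in which a variable reproduces
itself. So it is enough to start the saturation from the summaries of iterated
loops. The proof of this fact is a pigeonhole argument
(Theorem~\ref{thm:closure}), and the loops are found by the same saturation
procedure.

\medskip\noindent\emph{Plan of the paper}:
Section~2 fixes the notation. Section~3 states the theorem and derives the
model-checking result from it. Section~4 contains the whole proof, first for
systems in normal form and then in general.

\medskip\noindent\emph{Related Work}:
The theorem was proved for one accepting component and systems in normal form
in \cite{bbp}, for several components in normal form in \cite{boznf}, and in
general in \cite{boz}. The later results on larger fragments of ALTL
\cite{bkrs} build on it. The proof in \cite{boz} (we refer to the arXiv
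version) is an induction on $|K|+|K^\omega|$ whose base case is a theorem of
\cite{bbp}. Each step constructs three parallel MBRSs and a sequential one, and
appeals to ALTL model checking for both Petri nets and pushdown processes. The
cases $K=K^\omega$ and $K\ne K^\omega$ are treated separately, through
inductions on the depth at which rules are applied. The loop argument removes
these inductions, the imported base case, the case distinction and the
pushdown analysis.

Several ingredients are borrowed. The normal form, and saturation by Petri net
reachability queries, come from \cite{prs}. Subderivations, summary rules that
carry acceptance information, and an inert variable for calls that never return
come from \cite{bbp,boznf,boz}; Lemmata~\ref{lem:sound} and \ref{lem:cover} are
versions of the simulation lemmata of \cite{boz}, proved here in full.
Proposition~\ref{prop:net} is a standard Petri net argument, cf.\
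\cite{hry,esparza}. Loops are the analogue of the repeating configurations used
for B\"uchi pushdown systems \cite{bem}. Cycles of calls also witness
non-termination of recursive Petri nets in \cite{fhk}.

\section{Preliminaries}

\subsection{Process Rewrite Systems}

\begin{Definition}[Process Term]
The \emph{terms} over a finite set $\Var$ of variables are given by
\[ t ::= \varepsilon \mid X \mid t.t \mid t\|t \qquad (X\in\Var). \]
They are taken modulo the laws that both operators are associative with unit
$\varepsilon$, and that $\|$ is commutative.
\end{Definition}

A term is \emph{parallel} if it equals $u\|v$, and \emph{sequential} if it
equals $u.v$, for some $u,v\neq\varepsilon$. Deleting $\varepsilon$ and
flattening nested uses of the same operator shows that a nonempty term is a
variable, or parallel, or sequential, that these cases are exclusive, and that:
\begin{description}
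\item[(U1)] every term is, uniquely up to order, a $\|$-product of zero or more
factors, each of which is a variable or sequential;
\item[(U2)] every sequential term is uniquely of the form $u.v$, where
$v\ne\varepsilon$ and $u$ is a variable or parallel.
\end{description}

\begin{Definition}[Process Rewrite System]
A \emph{PRS} over a finite alphabet $\Sigma$ is a finite set $\Re$ of rules
$l\rl{a}r$, where $l\neq\varepsilon$ and $r$ are terms and $a\in\Sigma$.
\emph{Contexts} are given by $C::=\Box\mid t\|C\mid t.C$. A rule $l\rl{a}r$
allows the \emph{step} $C[l]\Rightarrow C[r]$ in every context $C$. A
\emph{derivation} is a finite (possibly empty) or infinite sequence of
consecutive steps.
\end{Definition}

Thus, as in \cite{boz}, the right operand of a sequential composition runs
first. Since contexts compose, a derivation can be performed inside any
context.

A \emph{marking} is a $\|$-product of variables, that is, a finite multiset;
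$\le$ denotes inclusion of multisets. A PRS is in \emph{normal form} if it has
only
\begin{itemize}
\item \emph{PAR rules} $m\rl{a}m'$, where $m$ and $m'$ are markings;
\item \emph{call rules} $X\rl{a}Y.Z$ and \emph{return rules} $Y.U\rl{a}V$,
where $X,Y,Z,U,V\in\Var$.
\end{itemize}
A PRS with PAR rules only is a Petri net, or \emph{net} for short. We use two
classical results.

\begin{Proposition}[see \cite{dickson}]\label{prop:dickson}
Every infinite sequence of markings $m_0,m_1,\ldots$ has indices $i<j$ with
$m_i\le m_j$.
\end{Proposition}

\begin{Proposition}[see \cite{kosaraju,emayr}]\label{prop:reach}
Given a net and two markings, it is decidable whether some finite derivation
leads from the first to the second.
\end{Proposition}

Proposition~\ref{prop:reach} also covers nets with a finite control, since each
control state can be represented by an extra variable.

\subsection{A fragment of ALTL (Action-based LTL)}

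A \emph{propositional} formula $\psi$ is a Boolean combination of actions, and
so denotes a subset of $\Sigma$. The fragment considered in \cite{boz} is
\begin{equation}\label{eq:fragment}
\varphi ::= F\psi \mid GF\psi \mid \neg\varphi \mid \varphi\wedge\varphi .
\end{equation}
An infinite derivation satisfies $F\psi$ (resp., $GF\psi$) if at least one
(resp., infinitely many) of its steps carry an action in the set denoted by
$\psi$. \emph{Model checking restricted to infinite runs} asks whether all
infinite derivations from a given term satisfy a given formula.

\section{Multi B\"uchi Rewrite Systems}

\begin{Definition}[Multi B\"uchi Rewrite System \cite{boz}]
An \emph{MBRS} $M=\nm{\Re,\nm{\Re^A_1,\ldots,\Re^A_n}}$ consists of a PRS $\Re$
and \emph{accepting components} $\Re^A_i\subseteq\Re$. A derivation $d$ is
\emph{$(K,K^\omega)$-accepting} if
\begin{align*}
K&=\{i \mid \text{some step of $d$ uses a rule of } \Re^A_i\},\\
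K^\omega&=\{i \mid \text{infinitely many steps of $d$ use a rule of } \Re^A_i\}.
\end{align*}
\end{Definition}

\subsection{Model-checking of PRSs}

\begin{description}
\item[Problem 1:] \emph{The input is an MBRS $M$ with $n$ components, a term
$t$, and sets $K,K^\omega\subseteq\{1,\ldots,n\}$. Is some infinite derivation
from $t$ $(K,K^\omega)$-accepting?}
\end{description}

\begin{Theorem}[Bozzelli \cite{boz}]\label{thm:main}
Problem 1 is decidable.
\end{Theorem}

This is proved in Section~4. We first record its application.

\begin{Theorem}[Bozzelli \cite{boz}]
Model checking restricted to infinite runs is decidable for PRSs and the
fragment \eqref{eq:fragment}.
\end{Theorem}

\begin{proof}
Take one component for each action, consisting of the rules with that label.
The pair $(K,K^\omega)$ of an infinite derivation determines the truth of every
$F\psi$ and $GF\psi$, and hence of $\varphi$. Solve Problem~1 for each of the
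finitely many pairs that make $\varphi$ false.
\end{proof}

\section{Decidability results on MBRSs}

We count steps up to the distinction between none, finitely many and infinitely
many. For a finite index set $I$, a \emph{weight} is a vector in
$\W=\{0,1,\infty\}^I$. To add a finite or countable family of weights, add each
coordinate in $\mathbb N\cup\{\infty\}$ and replace a positive integer result
by $1$. \emph{Such sums are unchanged by reordering and regrouping}, as they
are in $\mathbb N\cup\{\infty\}$. We write $\infty\alpha$ for
$\alpha+\alpha+\cdots$. A \emph{weighted} PRS is a PRS over the alphabet $\W$.
The weight $\wt(d)$ of a derivation is the sum of the labels of its steps.

\begin{Theorem}\label{thm:weights}
Given a weighted PRS with labels in $\{0,1\}^I$ and a term $t$, one can compute
the set of weights of the (finite or infinite) derivations from $t$.
\end{Theorem}

Theorem~\ref{thm:main} follows at once. Take $I=\{0,\ldots,n\}$, and label each
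rule by the vector that has $1$ in coordinate $0$ and in the coordinates of the
components containing the rule, and $0$ elsewhere. A derivation of weight
$\alpha$ is infinite and $(K,K^\omega)$-accepting if and only if
\[
\alpha_0=\infty,\qquad K=\{i\ge1\mid\alpha_i\ne0\},\qquad
K^\omega=\{i\ge1\mid\alpha_i=\infty\}.
\]

We prove Theorem~\ref{thm:weights} for systems in normal form in
Subsection~\ref{sec:nf}, and in general in Subsection~\ref{sec:general}. We
start with nets, whose labels are allowed to contain $\infty$.

\begin{Proposition}\label{prop:net}
Given a weighted net, a variable $X$ and a weight $\alpha$, it is decidable
whether
\begin{enumerate}
\item some finite derivation of weight $\alpha$ leads from $X$ to a given
marking;
\item some derivation from $X$, finite or infinite, has weight $\alpha$.
\end{enumerate}
\end{Proposition}

\begin{proof}
For 1, accumulate the weight in a finite control and apply
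Proposition~\ref{prop:reach}.

Condition 2 holds if and only if there are finite, possibly empty, rule
sequences $\sigma,\tau$ and markings $m,m'$ with
\begin{equation}\label{eq:lasso}
X\overset{\sigma}{\Longrightarrow}m\overset{\tau}{\Longrightarrow}m',
\qquad m\le m',\qquad \wt(\sigma)+\infty\,\wt(\tau)=\alpha .
\end{equation}
Indeed, \eqref{eq:lasso} gives the derivation $\sigma\tau\tau\cdots$.
Conversely, for a finite derivation take $\tau$ empty. Cut an infinite
derivation into finite pieces $\sigma_0\sigma_1\cdots$ so that each piece after
$\sigma_0$ contains exactly the rules that are used infinitely often. Let $m_k$
be the marking after $\sigma_k$. Proposition~\ref{prop:dickson} gives $i<j$
with $m_i\le m_j$. Take $\sigma=\sigma_0\cdots\sigma_i$ and
$\tau=\sigma_{i+1}\cdots\sigma_j$.

To decide \eqref{eq:lasso}, use a net that holds two copies of the marking,
both initially $X$, and works in three phases. It first applies rules to both
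copies at once (this is $\sigma$), and then to the second copy only (this is
$\tau$). Finally it repeatedly deletes a variable, either from both copies at
once or from the second only. It can empty both copies exactly when $m\le m'$.
A finite control stores the phase, $\wt(\sigma)$ and $\wt(\tau)$, so finitely
many reachability queries suffice.
\end{proof}

\subsection{Decidability of Problem 1 for MBRSs in normal form}\label{sec:nf}

Let $\Re$ be a weighted PRS in normal form with labels in $\{0,1\}^I$. The
terms reachable from a variable are generated by
$s::=\varepsilon\mid s\|s\mid Y.s$. We read them as unordered \emph{forests}:
$Y.s$ is a tree with root $Y$ and the forest $s$ below it, and
$Y=Y.\varepsilon$ is a leaf. A PAR rule replaces some sibling leaves by other
leaves, where roots count as siblings. A call rule replaces a leaf $X$ by the
tree $Y.Z$. A return rule replaces a node $Y$ and its only child, a leaf $U$,
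by a leaf $V$. A root that is also a leaf is called \emph{isolated}.

\begin{Definition}[Subderivation]
Let $d$ be a derivation from a variable, and fix the place in the forest at
which each step is applied. A call $X\to Y.Z$ applied to an isolated node
\emph{opens a block}. The block consists of this step and the later steps
applied to the new tree, until that tree is an isolated node again; the block
then \emph{closes}. The steps of the block strictly below the root form a
derivation from $Z$, called a \emph{subderivation} of $d$. The \emph{result} of
the block is
\begin{itemize}
\item $Y$, if it closes because the subderivation reaches $\varepsilon$;
\item $V$, if the subderivation ends in a variable $U$ and the block closes by
a return $Y.U\to V$ at the root;
\item a new symbol $\bot$, if it does not close in $d$.
\end{itemize}
\end{Definition}

Blocks are disjoint, and every step outside the blocks is a PAR step on
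isolated nodes. We shall replace each block by a single net rule.

\begin{Definition}[Summary]
A \emph{summary} is a triple $(X,w,\alpha)$ with $X\in\Var$,
$w\in\Var\cup\{\varepsilon,*\}$ and $\alpha\in\W$. A derivation \emph{realizes}
it if the derivation starts from $X$, has weight $\alpha$ and, unless $w=*$, is
finite and ends in $w$. A summary is \emph{valid} if some derivation in $\Re$
realizes it.
\end{Definition}

\begin{Definition}[Closure]\label{def:net}
Let $S$ be a set of summaries. The net $N(S)$ over $\Var\cup\{\bot\}$ has the
PAR rules of $\Re$ and, for each call rule $X\rl{\beta}Y.Z$ of $\Re$, the rules
\[
\begin{array}{lll}
\text{(a)} & X\rl{\beta+\alpha}Y & \text{for } (Z,\varepsilon,\alpha)\in S,\\[2pt]
\text{(b)} & X\rl{\beta+\alpha+\gamma}V & \text{for } (Z,U,\alpha)\in S
   \text{ and each return rule } Y.U\rl{\gamma}V \text{ of }\Re,\\[2pt]
\text{(c)} & X\rl{\beta+\alpha}\bot & \text{for } (Z,*,\alpha)\in S.
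\end{array}
\]
The \emph{closure} $\cl(S)$ is obtained by repeatedly adding to $S$ all
summaries realized by derivations in $N(S)$, until nothing changes.
\end{Definition}

There are finitely many summaries, so $\cl(S)$ is computable by
Proposition~\ref{prop:net}. The next two lemmata relate it to the derivations
in $\Re$.

\begin{Lemma}\label{lem:sound}
If all summaries in $S$ are valid, then so are all summaries in $\cl(S)$.
\end{Lemma}

\begin{proof}
It suffices to show that a summary $(X_0,w,\delta)$ realized by a derivation
$e$ in $N(S)$ is valid. We simulate $e$ in $\Re$. A PAR rule of $\Re$ simulates
itself. For a rule (a) or (b), perform the call, then below $Y$ a finite
derivation realizing the summary used, and in case (b) the return. For a rule
(c), perform only the call, and attach to the tree $Y.Z$ a \emph{pending}
derivation realizing $(Z,*,\alpha)$. This tree stands for the new occurrence of
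$\bot$. No rule consumes $\bot$, so the simulation of $e$ never needs the tree
again.

Now proceed in rounds $k=1,2,\ldots$. In round $k$, simulate the $k$-th step of
$e$, if there is one, and then advance every unfinished pending derivation by
one step below its own root. Each round is finite, and every step of every
pending derivation is eventually performed. By regrouping, the resulting
derivation has weight $\delta$. If $w\ne*$, then $e$ is finite and its last
marking contains no $\bot$, so it uses no rule (c). The simulation is then
finite and ends in $w$.
\end{proof}

Say that a set of summaries \emph{covers} a derivation if it contains every
summary that the derivation realizes.

\begin{Lemma}\label{lem:cover}
Let $S$ be any set of summaries and $d$ a derivation in $\Re$ from a variable.
If $\cl(S)$ covers all subderivations of $d$, then it covers $d$. In
particular, it covers $d$ whenever $d$ is finite.
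\end{Lemma}

\begin{proof}
By hypothesis, for each block of $d$, opened at a node $X$ say, the net
$N(\cl(S))$ has a rule from $X$ to the result of the block whose label is the
total weight of the block. Replace the first step of each block by this rule,
and delete its other steps. Keep the PAR steps outside the blocks.

We claim that this gives a derivation in the net, and that after each prefix of
$d$
\begin{quote}
the marking consists of the labels of the isolated nodes and the results of the
blocks that are currently open.
\end{quote}
This follows by induction on the prefix. A step outside the blocks, or one that
opens a block, consumes only isolated nodes. Its counterpart in the net is
therefore enabled, and it maintains the invariant. A step that closes a block
leaves an isolated node labelled by the result of that block. The remaining
steps change neither the isolated nodes nor the set of open blocks.

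By regrouping, the net derivation has weight $\wt(d)$. If $d$ ends in some
$w\in\Var\cup\{\varepsilon\}$, then no block is left open, so the net
derivation ends in $w$ too. Hence every summary realized by $d$ is realized in
$N(\cl(S))$, and so belongs to $\cl(S)$.

The last assertion follows by induction on the length of $d$, since the
subderivations of a finite derivation are strictly shorter than it.
\end{proof}

Infinite derivations need not be covered. If the only rule is $X\rl{1}Y.X$,
then $(X,*,\infty)$ is valid but is not in $\cl(\emptyset)$. We now show that
it suffices to supply summaries of this kind at the start.

\begin{Definition}[Loop]
A pair $(X,\beta)\in\Var\times\{0,1\}^I$ is a \emph{loop} if a finite
derivation of weight $\beta$ leads from $X$ to a forest with a leaf $X$. Put
\[ L=\{(X,*,\infty\beta)\mid (X,\beta)\text{ is a loop}\}. \]
\end{Definition}

\begin{Lemma}\label{lem:loops}
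All summaries in $L$ are valid, and $L$ is computable.
\end{Lemma}

\begin{proof}
A forest with a leaf $X$ has the form $C[X]$. So a loop $(X,\beta)$ can be
iterated, giving a derivation
$X\Rightarrow^*C[X]\Rightarrow^*C[C[X]]\Rightarrow^*\cdots$ of weight
$\infty\beta$.

To test whether $(X,\beta)$ is a loop, add a new coordinate to the weights,
equal to $0$ on all rules of $\Re$. Add also a new variable $X'$ and a rule
$X\to X'$ whose label is $1$ in the new coordinate and $0$ elsewhere. Then
$(X,\beta)$ is a loop if and only if the extended system has a finite
derivation from $X$ of weight $(\beta,1)$. In one direction, apply the new rule
at the end. In the other, a leaf $X'$ is created and is never rewritten; rename
$X'$ to $X$ and omit the steps that use the new rule.

Such a finite derivation exists if and only if $(X,*,(\beta,1))$ belongs to
$\cl(\emptyset)$, computed for the extended system. One implication is
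Lemma~\ref{lem:cover}. For the other, Lemma~\ref{lem:sound} gives a derivation
of weight $(\beta,1)$. This weight has no entry $\infty$, so a finite prefix
already attains it.
\end{proof}

\begin{Theorem}\label{thm:closure}
The set of valid summaries is $\cl(L)$.
\end{Theorem}

\begin{proof}
All summaries in $\cl(L)$ are valid, by Lemmata~\ref{lem:sound} and
\ref{lem:loops}. Suppose that some derivation $d_0$ from a variable is not
covered by $\cl(L)$. Lemma~\ref{lem:cover} then gives uncovered derivations
$d_0,d_1,d_2,\ldots$, each a subderivation of the one before. By the same lemma
they are all infinite, so each realizes exactly one summary. Some summary
$(X,*,\alpha)$ is realized by infinitely many of them. After dropping an
initial part of the sequence, we may assume that $d_0$ is one of these. Let $J$
be the infinite set of those $j\geq1$ for which $d_j$ realizes $(X,*,\alpha)$.

The steps of $d_j$ are steps of $d_0$. Let $p_j$ be the prefix of $d_0$ that
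ends with the call starting $d_j$. It contains the calls starting
$d_1,\ldots,d_j$, so it has at least $j$ steps. All steps of $d_j$ come after
it.

If $\alpha_i\ne0$, then every $d_j$ with $j\in J$ has a step that contributes
to coordinate $i$. Hence $d_0$ has such steps arbitrarily late, and
$\alpha_i=\infty$. So every entry of $\alpha$ is $0$ or $\infty$.

Choose $j\in J$ so large that $\beta=\wt(p_j)$ has the same nonzero coordinates
as $\alpha$. Then $\infty\beta=\alpha$. Moreover, $p_j$ leads from $X$ to a
forest with a leaf $X$, namely the leaf from which $d_j$ starts. Thus
$(X,\beta)$ is a loop and $(X,*,\alpha)\in L$. So $d_0$ is covered, a
contradiction.
\end{proof}

The weights of the derivations from $X$ are therefore the $\alpha$ with
$(X,*,\alpha)\in\cl(L)$, and this set is computable. This proves
Theorem~\ref{thm:weights} when $\Re$ is in normal form and $t$ is a variable.

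\subsection{Decidability of Problem 1 for unrestricted MBRSs}\label{sec:general}

Let $\Re$ and $t$ be as in Theorem~\ref{thm:weights}. We may assume
$t\ne\varepsilon$, as $\varepsilon$ has only the empty derivation. We obtain a
normal form in one pass, by giving a name to every subexpression.

Write $t$ and all nonempty sides of rules as expressions with binary operators,
without $\varepsilon$, and with sequential composition associated to the right.
Introduce a variable $\nm{u}$ for each term $u$ denoted by a compound
subexpression; equal terms get the same variable. Put $\nm{X}=X$ for $X\in\Var$
and $\nm{\varepsilon}=\varepsilon$. The system $\Re'$ has a rule
$\nm{l}\rl{\alpha}\nm{r}$ for each rule $l\rl{\alpha}r$ of $\Re$. For each
subexpression $u\|v$ or $u.v$, respectively, it also has the two
\emph{structural} rules
\[
\nm{u\|v}\rightleftarrows\nm{u}\|\nm{v}
\qquad\text{or}\qquad
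\nm{u.v}\rightleftarrows\nm{u}.\nm{v},
\]
of weight $0$. Then $\Re'$ is in normal form and $\nm{t}$ is a variable. So the
following lemma completes the proof of Theorems~\ref{thm:weights} and
\ref{thm:main}.

\begin{Lemma}
The derivations from $t$ in $\Re$ and the derivations from $\nm{t}$ in $\Re'$
have the same set of weights.
\end{Lemma}

\begin{proof}
Let $h$ substitute $u$ for each $\nm{u}$. It maps contexts to contexts. A
structural step does not change the image under $h$, and any other step of
$\Re'$ is mapped to a step of $\Re$ with the same label. This gives one
inclusion.

For the other, call a forest \emph{unfolded} if its leaves are labelled in
$\Var$ and each inner node has a label $\nm{u}$ with $u$ a variable or
parallel. The condition on inner nodes holds in every forest reachable from a
variable in $\Re'$, because only the rules $\nm{u.v}\to\nm{u}.\nm{v}$ create
inner nodes. Such a forest can be unfolded by applying structural rules from
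left to right as long as possible. This terminates, since the new leaves always
name smaller terms than the leaf they replace.

Let $s$ be unfolded. Then $h$ maps the trees of $s$ to the factors of $h(s)$ in
(U1). If $s=\nm{u}.s_1$ with $s_1\ne\varepsilon$, then $u.h(s_1)$ is the
decomposition (U2) of $h(s)$. This has two consequences.
\begin{enumerate}
\item[(i)] An unfolded forest is determined by its image, by induction on size.
\item[(ii)] If $h(s)=C[l]$ with $l\neq\varepsilon$, then $s=C'[s']$ with
$h(C')=C$, $h(s')=l$ and $s'$ unfolded.
\end{enumerate}
For (ii), write $C$ as a nesting of layers $v\|\Box$ and $u.\Box$, with $u$ a
variable or parallel, and remove them from the outside in. A layer $v\|\Box$
sets aside some trees of $s$. A layer $u.\Box$ forces $s$ to be a single tree
with root $\nm{u}$, and we continue with the forest below that root.

Now consider a step $C[l]\Rightarrow C[r]$ of $\Re$ and a reachable unfolded
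forest $s$ with $h(s)=C[l]$. Write $s=C'[s']$ as in (ii). By (i), unfolding
$\nm{l}$ yields $s'$. Structural steps are reversible, so
\[ s=C'[s']\Rightarrow^* C'[\nm{l}]\Rightarrow C'[\nm{r}]. \]
Unfolding the last forest gives an unfolded forest with image $C[r]$. The
weight spent is that of the given step. Starting from the unfolding of
$\nm{t}$, we can thus simulate any derivation from $t$, step by step and with
the same weight.
\end{proof}

\section*{Conclusion}

Problem 1 is solved by naming the subexpressions, computing the loops, and
closing their summaries under one Petri net construction. The computation
answers the question for all pairs $(K,K^\omega)$ together. Its reliance on
Petri net reachability is inherent in the problem. Indeed, extend a net by a
new variable $Y$ and a rule $Y\to Y$, and make this the only accepting rule.
Then $Y.m$ has a $(\{1\},\{1\})$-accepting infinite derivation exactly when the
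empty marking is reachable from $m$ in the net.

\end{document}
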